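\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{deff}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{The Smallest Differentiable Local Linearizations of Square Rational
Matrices with Application to NLEIGS Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

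\begin{abstract}
A local linearization of a rational matrix has to reproduce only the zeros and
poles in a target set, so it may be much smaller than the pencils used in
practice. This paper determines how much of this saving remains when the pencil
must depend differentiably, in the real sense, on the rational matrix. The
matrices are complex, regular and $m\times m$ with $m\geq2$, and the target set
is bounded by a piecewise smooth Jordan curve free of zeros and poles. For the
family of all polynomial matrices with column degrees bounded by positive
integers $d_1,\ldots,d_m$ and exactly $k\geq2$ eigenvalues in the target set,
the smallest size is $\sum_j\min\{d_j,k\}$. For the family of all rational
matrices with $k$ zeros and $\ell$ poles there, $\max\{k,\ell\}\geq2$, it is
$m\max\{k,\ell+1\}$. No relation between eigenvectors is assumed. We prove that
differentiability forces one, while for $k=2$ local Lipschitz continuity does
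not. For the polynomial families, we also find the smallest size when the
construction may have $b$ branches, each continuous and with continuous
eigenvector recovery. As an application, the basic NLEIGS pencils of degree $N$,
with poles outside the closed target set and distinct from the nodes, are the
smallest possible differentiable local linearizations when $k\geq\max\{N,2\}$.
\end{abstract}

\section{Introduction}

Zeros and poles of a rational matrix are usually computed from a matrix pencil
that shares them. When the rational matrix approximates a nonlinear eigenvalue
problem, only the eigenvalues in a target set $\Sigma$ are meaningful. For this
reason, Dopico, Marcaida, Quintana and Van Dooren \cite{local} introduced
\emph{local linearizations}, which have to preserve the zero and pole elementary
divisors only in $\Sigma$. Their theory, continued in \cite{bfr}, covers the
NLEIGS pencils of \cite{nleigs} and the pencils of \cite{subai}, among others.

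The definition allows a freedom that these pencils do not use. An NLEIGS pencil
for an $m\times m$ approximation of degree $N$ has size $mN$, however small the
number $k$ of eigenvalues in $\Sigma$ may be. Yet every such approximation has a
local linearization of size $k$, namely a Jordan form. Pencils of size $k$ can
even be obtained without knowing the eigenvalues, from contour integrals
\cite{beyn} or invariant pairs \cite{kressner}, but these constructions involve
a choice of basis or of probing vectors. It is therefore natural to ask how
small a local linearization can be if a single rule has to produce it for all
the problems with $k$ eigenvalues in $\Sigma$. We answer this question for rules
that are differentiable in the real sense. This class is wide: it allows contour
integrals, complex conjugation, orthogonal projections and partitions of unity.

The size bounds we know of concern other situations. Those in \cite{sharp} are
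for global linearizations of a single polynomial matrix. Those in \cite{uniform}
are for determinantal representations that depend polynomially on the
coefficients and retain all the zeros. On the positive side, the part of the
resolvent associated with $\Sigma$ depends analytically on parameters
\cite{beg}, but this does not provide a pencil. The closest precedents come from
systems theory. Minimal realizations of multivariable systems cannot in general
be chosen continuously \cite{haz}, and characteristic classes of the vector
bundle responsible for this were studied in \cite{delchamps}. We borrow the idea
of using such classes.

There is, however, a basic difference. A realization keeps the transfer
function, and so it keeps the vector bundle. A local linearization keeps only
elementary divisors, and its eigenvectors need not be related to those of the
rational matrix in any continuous way. In fact, for $k=2$ there is a locally
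Lipschitz rule of size $2$, for every $m$ and $N$ (Example~\ref{ex:lip}). The
central result of this paper, Theorem~\ref{th:rigid}, shows that
differentiability removes this possibility. The derivative at a semisimple
double eigenvalue determines the Chern classes of the eigenvector bundles of the
pencil, up to a common sign and a common twist.

From this we obtain exact sizes for regular complex $m\times m$ matrices,
$m\geq2$, without zeros or poles on the boundary of $\Sigma$. For polynomial
matrices with column degree bounds $d_j\geq1$ and $k\geq2$ eigenvalues in
$\Sigma$, the smallest size is $\sum_j\min\{d_j,k\}$. For rational matrices of
unrestricted degree with $k$ zeros and $\ell$ poles in $\Sigma$,
$\max\{k,\ell\}\geq2$, it is $m\max\{k,\ell+1\}$. Smaller pencils thus require a
nondifferentiable step, such as pivoting. In the spirit of Smale \cite{smale},
we then count branches. For the polynomial families, and requiring now
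continuous eigenvector recovery instead of differentiability, we find the
smallest size for every number of branches.

Section~\ref{sec:prelim} fixes the notation and collects the tools.
Section~\ref{sec:rigid} contains the result on eigenvector bundles. Target sets
without and with poles are treated in Sections~\ref{sec:zeros} and
\ref{sec:poles}, and branches in Section~\ref{sec:branches}. The consequences
for NLEIGS pencils are given in Section~\ref{sec:nleigs}, and open questions in
Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m\geq2$ and $\Sigma\subset\C$ is the interior of a piecewise smooth
Jordan curve $\Gamma$. The words \emph{differentiable} and \emph{smooth}
($C^\infty$) refer to real and imaginary parts. Zeros and poles are those of the
Smith--McMillan form and are counted with algebraic multiplicity. Standard facts
about rational matrices and realizations can be found in \cite{kailath}. We
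write $M^\dagger$ for the Moore--Penrose inverse and $\Pi_V$ for the orthogonal
projector onto a subspace $V$.

\subsection{Local linearizations}

Consider an $s\times s$ pencil
\begin{equation}\label{eq:psm}
L(\la)=\begin{bmatrix}A(\la)&B(\la)\\-C(\la)&D(\la)\end{bmatrix}
\end{equation}
with a regular $n\times n$ state matrix $A(\la)$, $n\geq0$, and let
$\widehat G=D+CA^{-1}B$. According to \cite[Definitions 4.1, 4.3 and Remark
4.4]{local}, $L$ is a \emph{linearization of $G$ in $\Sigma$} if
\begin{itemize}
\item[(a)] $L$ is minimal in $\Sigma$, that is, $[A(z)\ \ B(z)]$ and
$[A(z)^T\ \ C(z)^T]$ have rank $n$ for all $z\in\Sigma$, and
\item[(b)] $R_1\diag(G,I)R_2=\diag(\widehat G,I)$ for identity matrices of
suitable sizes and rational matrices $R_1,R_2$ that are defined and invertible
at each point of $\Sigma$.
\end{itemize}
Let $G$ be regular. Then such an $L$ is regular and, by \cite[Theorem
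3.7]{local}, the elementary divisors in $\Sigma$ of $L$ and of $A$ are,
respectively, the zero and the pole elementary divisors of $G$ in $\Sigma$.
Conversely, if $G$ has no poles in $\Sigma$, every regular pencil with the same
elementary divisors in $\Sigma$ is a linearization of $G$ in $\Sigma$ with empty
state matrix. This follows by comparing Smith--McMillan forms in $\Sigma$.

\begin{deff}[Linearization rule]
Let $\cX$ be a set of regular rational matrices. A linearization rule of size
$s$ on $\cX$ is a map $G\mapsto L_G$ that assigns to each $G\in\cX$ a
linearization \eqref{eq:psm} of $G$ in $\Sigma$, with $s$ and $n$ independent of
$G$.
\end{deff}

Nothing is required about the dependence of $R_1$ and $R_2$ on $G$.

For a pencil $L(\la)=\la L_1-L_0$ that is invertible on a positively oriented
contour $\gamma$, set
\begin{equation}\label{eq:riesz}
\Pi=\frac1{2\pi\mathrm i}\oint_\gamma L(\la)^{-1}L_1\,d\la,\qquad
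T=\frac1{2\pi\mathrm i}\oint_\gamma \la L(\la)^{-1}L_1\,d\la .
\end{equation}
These matrices are smooth functions of $L$. The Weierstrass form shows that
$\Pi$ is a projector, $T=\Pi T=T\Pi$ and $L_0\Pi=L_1T$. It also shows that the
restriction of $T$ to $\im\Pi$ has the elementary divisors and the eigenvectors
that $L$ has inside $\gamma$, and that the kernels of $L$ at distinct points
form a direct sum.

\subsection{Polynomial matrices with bounded column degrees}

Fix $d=(d_1,\ldots,d_m)$ with $N=d_1\geq\cdots\geq d_m\geq1$, and put
\[
\nu=d_1+\cdots+d_m,\qquad m_i=\#\{j:d_j\geq i\},\quad i=1,\ldots,N .
\]
Let $\cP_d$ be the space of $m\times m$ polynomial matrices whose $j$th column
has degree at most $d_j$. For $1\leq k\leq\nu$, let $\cX_k$ be the open set of
those $P\in\cP_d$ such that $\det P$ has no zeros on $\Gamma$ and exactly $k$
zeros in $\Sigma$. We write
\begin{equation}\label{eq:sk}
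s_k=\sum_{j=1}^m\min\{d_j,k\}=\sum_{i=1}^{\min\{k,N\}}m_i .
\end{equation}

The coordinates of $\C^\nu$ are indexed by the pairs $(j,i)$ with $1\leq j\leq m$
and $0\leq i<d_j$. Define matrices $\Lambda(\la)$, $J$, $E$ and $S$ of sizes
$\nu\times m$, $\nu\times m$, $m\times\nu$ and $\nu\times\nu$ by
\[
(\Lambda(\la)v)_{j,i}=\la^iv_j,\qquad Je_j=e_{j,d_j-1},\qquad
(Ex)_j=x_{j,0},\qquad (Sx)_{j,i}=x_{j,i+1},
\]
where $x_{j,d_j}:=0$. Thus $S$ is nilpotent with Jordan blocks of sizes $d_j$,
and $(S,J)$ is controllable.

If the $j$th column of $P\in\cP_d$ is $\sum_ip_{j,i}\la^i$, the companion pencil
of $P$ is
\[
C_P(\la)=\begin{bmatrix}M_P(\la)\\K(\la)\end{bmatrix},\qquad
M_P(\la)x=\sum_{j=1}^m\Big(\la\,p_{j,d_j}x_{j,d_j-1}+\sum_{i<d_j}p_{j,i}x_{j,i}\Big),
\]
where the entries of $K(\la)x$ are $\la x_{j,i}-x_{j,i+1}$ for $i<d_j-1$.
Deleting the columns $(j,0)$ of $K$ leaves a unimodular matrix. Let $\Lambda'$
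be its inverse, with zero rows inserted in the positions $(j,0)$. Then
$U=[\Lambda\ \ \Lambda']$ is unimodular and
\begin{equation}\label{eq:comp}
C_PU=\begin{bmatrix}P&M_P\Lambda'\\0&I\end{bmatrix},\qquad EU=[I_m\ \ 0].
\end{equation}
So $C_P$ and $P$ have the same finite elementary divisors, and
$\ker C_P(z)=\Lambda(z)\ker P(z)$.

Our lower bounds are tested on products of the Blaschke--Potapov type. We
identify $\C^{p}$, $p\leq m$, with the span of $e_1,\ldots,e_p$ in $\C^m$.

\begin{lem}\label{lem:prod}
Let $Z_1,\ldots,Z_N$ be disjoint finite subsets of $\Sigma$. For each $i$, let
$V_z$, $z\in Z_i$, be mutually orthogonal subspaces of $\C^{m_i}$, and assume
that the dimensions of all the $V_z$ add up to $k$. Put
\[
\Theta_i(\la)=I_m+\sum_{z\in Z_i}(\la-z-1)\Pi_{V_z},\qquad P=\Theta_1\cdots\Theta_N .
\]
Then $P\in\cX_k$, and $\ker P(z)=(\Theta_{i+1}\cdots\Theta_N)(z)^{-1}V_z$ for
$z\in Z_i$.
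\end{lem}

\begin{proof}
If $i>d_j$ then $j>m_i$ and $\Theta_ie_j=e_j$. Hence $Pe_j$ has degree at most
$d_j$. The rest follows from $\det\Theta_i=\prod_{z\in Z_i}(\la-z)^{\dim V_z}$
and $\ker\Theta_i(z)=V_z$.
\end{proof}

For $X\in\C^{m\times k}$ and $T\in\C^{k\times k}$, let $O(X,T)$ be the
$\nu\times k$ matrix whose row $(j,i)$ is $e_j^TXT^i$. We call $(X,T)$
\emph{admissible} if the spectrum of $T$ lies in $\Sigma$ and $O(X,T)$ has rank
$k$. Admissible pairs form an open set. The pairs $(X,T)$ and $(XR,R^{-1}TR)$
are called similar. The next lemma is proved in Appendix~\ref{app} by pole
placement.

\begin{lem}\label{lem:completion}
There is a smooth map $(X,T)\mapsto P_{X,T}$ from admissible pairs to $\cX_k$,
taking the same value on similar pairs, such that
\begin{itemize}
\item[\rm(a)] $P_{X,T}(\la)=\diag(\la^{d_1},\ldots,\la^{d_m})-F\Lambda(\la)$ for
a constant matrix $F$,
\item[\rm(b)] $P_{X,T}(\la)X(\la I-T)^{-1}$ is a polynomial matrix, and
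\item[\rm(c)] $P_{X,T}$ has in $\Sigma$ the same elementary divisors as
$\la I-T$.
\end{itemize}
\end{lem}

\subsection{Characteristic classes}

Cohomology has integer coefficients, and $c(\mathcal E)$ is the total Chern
class of a complex vector bundle $\mathcal E$. We use three classical facts.
\begin{itemize}
\item[(F1)] If a bundle $\mathcal E$ of rank $k$ embeds in a trivial bundle of
rank $s$, then the component of $c(\mathcal E)^{-1}$ in $H^{2e}$ vanishes for
$e>s-k$. Indeed, $c(\mathcal E)^{-1}$ is the Chern class of the quotient
\cite[\S14]{ms}.
\item[(F2)] If a class vanishes on each of $b$ open sets that cover a space,
then its $b$th power is zero. This is the usual lower bound for the genus of a
fibration \cite{schwarz}.
\item[(F3)] The cohomology of the Grassmannian $\Gr(k,p)$ has a basis of
Schubert classes, indexed by the Young diagrams inside a $k\times(p-k)$
rectangle. Let $\mathcal Q$ be the tautological quotient bundle. Multiplication
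by $c_a(\mathcal Q)$ sends a diagram to the sum of the diagrams in the rectangle
obtained by adding $a$ boxes, no two in the same column (Pieri's formula,
\cite[\S9.4]{fulton}).
\end{itemize}

\section{Eigenvector bundles of differentiable linearizations}\label{sec:rigid}

The results of this section will be applied both to linearizations and to their
state matrices. For this reason we state them for the following objects.

\begin{deff}[Jordan model]
A Jordan model of size $s$ is a differentiable map $(X,T)\mapsto L_{X,T}$ from
admissible pairs to regular $s\times s$ pencils, taking the same value on
similar pairs, such that $L_{X,T}$ has in $\Sigma$ the same elementary divisors
as $\la I-T$.
\end{deff}

Let $z=(z_1,\ldots,z_k)$ be a list of distinct points of $\Sigma$, and put
\[
\Omega_z=\big\{([v_1],\ldots,[v_k])\in(\PP^{m-1})^k:
\Lambda(z_1)v_1,\ldots,\Lambda(z_k)v_k\text{ are linearly independent}\big\}.
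\]
A point of $\Omega_z$ determines the admissible pair
$([v_1\ \cdots\ v_k],\diag(z))$ up to similarity, and hence a pencil $L$ of a
given Jordan model. The lines $\C v_i$ and $\ker L(z_i)$ form two line bundles
on $\Omega_z$. Let $x_i$ and $y_i$, respectively, be the first Chern classes of
their duals. Although the definition of a Jordan model says nothing about
eigenvectors, these classes are closely related.

\begin{theo}[Rigidity of the eigenvector bundles]\label{th:rigid}
Let $2\leq k<\nu$. For every Jordan model there are $\alpha\in\{1,-1\}$ and
$a\in\Z$ such that, on every $\Omega_z$,
\begin{equation}\label{eq:rigid}
y_i=\alpha x_i+a(x_1+\cdots+x_k),\qquad i=1,\ldots,k.
\end{equation}
\end{theo}

\begin{proof}
\emph{Step 1: $x_1,\ldots,x_k$ form a basis of $H^2(\Omega_z)$.} Fix $j$. Since
$k+1\leq\nu$, we can choose coordinate vectors $v_i$, $i\neq j$, so that each
$e_p$ occurs at most $d_p$ times in the list formed by $e_1$, $e_2$ and these
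$v_i$. Let $\mathcal C_j\subset(\PP^{m-1})^k$ be the projective line obtained by
keeping these $v_i$ fixed and letting $v_j$ vary in the span of $e_1,e_2$. The
$k+1$ vectors $\Lambda(z_j)e_1$, $\Lambda(z_j)e_2$ and $\Lambda(z_i)v_i$,
$i\neq j$, are independent, because Vandermonde matrices with distinct nodes
have full rank. Thus $\mathcal C_j\subset\Omega_z$ for every $z$.

The complement of $\Omega_z$ is a proper algebraic subset of $(\PP^{m-1})^k$. A
component of codimension one would be the zero set of a multihomogeneous
polynomial of positive degree in some $v_j$, and it would meet $\mathcal C_j$.
Hence the complement has real codimension at least four, and the restriction
$H^2((\PP^{m-1})^k)\to H^2(\Omega_z)$ is an isomorphism.

\emph{Step 2: \eqref{eq:rigid} holds for some integers $\alpha,a$.} By Step 1,
$y_i=\sum_ja_{ij}x_j$, where $a_{ij}$ is the degree of $y_i$ on $\mathcal C_j$.
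This degree is locally constant in $z$. It is therefore constant, since the
lists of $k$ distinct points of $\Sigma$ form a connected set. Applying one
permutation to both the $z_i$ and the $v_i$ gives a similar pair, and so the
same pencil. It follows that $a_{\pi(i)\pi(j)}=a_{ij}$ for every permutation
$\pi$, which is the claim.

\emph{Step 3: $\alpha=\pm1$.} Take $X=[e_1\ e_2\ v_3\ \cdots\ v_k]$ with
coordinate vectors as columns, each $e_p$ occurring at most $d_p$ times, and
take distinct $z_0,z_3,\ldots,z_k\in\Sigma$. The pair
\begin{equation}\label{eq:pairH}
\big(X,\ \diag(z_0I_2+H,z_3,\ldots,z_k)\big),\qquad H\in\C^{2\times2},
\end{equation}
is admissible for $H=0$, and so for all small $H$. Apply \eqref{eq:riesz} to its
pencil, with a small circle around $z_0$, to get $\Pi(H)$ and $T(H)$. Let the
two columns of $V_0$ be a basis of $\im\Pi(0)$. For small $H$, the columns of
$V(H)=\Pi(H)V_0$ are a basis of $\im\Pi(H)$. Therefore
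\[
f(H)=V(H)^\dagger T(H)V(H)-z_0I_2
\]
is differentiable, and $f(H)$ is similar to $H$. In particular, $f(0)=0$. Its
differential $\varphi(H)=\lim_{t\to0}f(tH)/t$, with $t$ real, is real linear and
satisfies $\tr\varphi(H)=\tr H$ and $\det\varphi(H)=\det H$.

Restrict $\varphi$ to the traceless Hermitian matrices and extend it complex
linearly to all traceless $2\times2$ matrices. The extension preserves the
nondegenerate quadratic form $\det$ on this three-dimensional space. The
isomorphism $SO_3(\C)\cong PSL_2(\C)$ says that every such map is, up to sign, a
conjugation. Hence there are a fixed sign and a fixed invertible $R$ such that
$\varphi(H)=\pm RHR^{-1}$ for all traceless Hermitian $H$.

Let $\mathcal S$ be the two-sphere of Hermitian matrices with eigenvalues $1$
and $-1$, and let $v_\pm(H)\in\C^2\subseteq\C^m$ be corresponding eigenvectors.
Fix a small $t>0$. The pairs \eqref{eq:pairH} for the matrices $tH$,
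$H\in\mathcal S$, define the map
\[
\mathcal S\to\Omega_z,\quad H\mapsto([v_+(H)],[v_-(H)],[v_3],\ldots,[v_k]),
\qquad z=(z_0+t,z_0-t,z_3,\ldots,z_k).
\]
After pulling back to $\mathcal S$, the class $x_1$ generates $H^2(\mathcal S)$,
$x_2=-x_1$, and the other $x_j$ vanish. Step 2 then gives $y_1=\alpha x_1$.

On the other hand, $V(tH)$ identifies $\ker L(z_0+t)$ with the eigenline of
$f(tH)/t$ for the eigenvalue $1$. By differentiability, $f(tH)/t\to\varphi(H)$
uniformly on $\mathcal S$. So, for small $t$, every matrix on the segment
between them has exactly one eigenvalue near $1$, and the bundles of eigenlines
at the two ends are isomorphic. The eigenline of $\varphi(H)$ is spanned by
$Rv_\pm(H)$. Thus $y_1=x_1$ or $y_1=x_2$ on $\mathcal S$, and $\alpha=\pm1$.
\end{proof}

The nontrivial eigenvector bundle on a sphere around a double eigenvalue is
familiar from Berry's phase \cite{simon}. Step 3 shows that a differentiable
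linearization must inherit it. We now check that no twist $a$ can make the
pencil smaller.

\begin{cor}\label{cor:size}
If $2\leq k\leq\nu$, every Jordan model has size $s\geq s_k$.
\end{cor}

\begin{proof}
A regular pencil with $k$ eigenvalues has size at least $k$, which settles the
case $k=\nu$. Let $k<\nu$ and $\mu=\min\{k,N\}$. Choose integers
$1\leq k_i\leq m_i$, $i=1,\ldots,\mu$, with sum $k$. Split the entries of $z$
into sets $Z_i$ with $k_i$ elements, and let $Z_i$ be empty for $i>\mu$. In
Lemma~\ref{lem:prod}, assign to one point of $Z_i$ a variable line in
$\C^{m_i-k_i+1}$, and to the other points the last $k_i-1$ coordinate axes of
$\C^{m_i}$. The kernels of $P$ at $z_1,\ldots,z_k$ define a continuous map
\[
\PP^{m_1-k_1}\times\cdots\times\PP^{m_\mu-k_\mu}\longrightarrow\Omega_z ,
\]
because eigenvectors of $C_P$ at distinct points are independent. The cohomology
ring of the product is $\Z[t_1,\ldots,t_\mu]/(t_i^{m_i-k_i+1})$. By
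Lemma~\ref{lem:prod}, the pullbacks $u_1,\ldots,u_k$ of $x_1,\ldots,x_k$ are, in
some order, $t_1,\ldots,t_\mu$ and $k-\mu$ zeros.

Let $u=\sum_ju_j$ and $c=\alpha a$. By Theorem~\ref{th:rigid}, $\alpha y_j$
pulls back to $u_j+cu$. We compare polynomials in the $t_i$ coefficientwise. If
$c\geq0$, then $u_j+cu\geq u_j$. If $c\leq-1$, then $-(u_j+cu)\geq u_{j+1}$,
with indices modulo $k$; here we use $k\geq2$. Let $h_e$ be the complete
homogeneous symmetric polynomial of degree
\[
e=\sum_{i=1}^\mu(m_i-k_i)=s_k-k .
\]
In both cases the pullback of $h_e(y_1,\ldots,y_k)$ is, up to sign, at least
$h_e(t_1,\ldots,t_\mu)$. So it contains $\prod_it_i^{m_i-k_i}$ with a nonzero
coefficient, and $h_e(y_1,\ldots,y_k)\neq0$.

The bundle $\bigoplus_j\ker L(z_j)$ embeds in the trivial bundle of rank $s$,
and its inverse Chern class is $\prod_j(1-y_j)^{-1}$. The component of this
class in $H^{2e}$ is $h_e(y_1,\ldots,y_k)$. By (F1), $e\leq s-k$.
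\end{proof}

\section{Smallest linearizations in sets without poles}\label{sec:zeros}

The rules that attain the lower bound have the following additional property.

\begin{deff}[Eigenvector recovery]
A linearization rule of size $s$ on $\cY\subseteq\cX_k$ has continuous
eigenvector recovery if there is a continuous map
$\Phi:\cY\times\Sigma\to\C^{m\times s}$ such that $\Phi(P,z)$ maps $\ker L_P(z)$
bijectively onto $\ker P(z)$.
\end{deff}

For $P\in\cX_k$, let $\Pi_P$ and $T_P$ be given by \eqref{eq:riesz} for $C_P$
and $\Gamma$, and let $W_P=\im\Pi_P$, a subspace of dimension $k$. The rows of
$L_0\Pi=L_1T$ that belong to $K$ give
\begin{equation}\label{eq:shift}
(T_Pw)_{j,i}=w_{j,i+1}\qquad\text{for }w\in W_P\text{ and }i<d_j-1 .
\end{equation}

\begin{lem}\label{lem:compress}
Let $\cY\subseteq\cX_k$ be open, and let $P\mapsto Y_P\in\C^{s\times\nu}$ be a
smooth map on $\cY$ with $Y_P$ injective on $W_P$. Then $\cY$ has a smooth
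linearization rule of size $s$, with empty state matrix and continuous
eigenvector recovery.
\end{lem}

\begin{proof}
Let the columns of $V$ be a basis of $W_P$, and put $Y_P^-=V(Y_PV)^\dagger$.
This matrix does not depend on $V$, and it is smooth in $P$ because $V$ can be
chosen smoothly near each point. The pencil
\[
L_P(\la)=I_s+Y_P\big((\la-1)I_\nu-T_P\big)Y_P^-
\]
sends $Y_Pw$ to $Y_P(\la I-T_P)w$ for $w\in W_P$, and it is the identity on
$(Y_PW_P)^\perp$. So it is regular and has the same elementary divisors in
$\Sigma$ as $P$. By \eqref{eq:comp}, $\Phi(P,z)=EY_P^-$ recovers the
eigenvectors.
\end{proof}

\begin{theo}\label{th:zeros}
Let $2\leq k\leq\nu$. The smallest size of a differentiable linearization rule
on $\cX_k$ is
\[
s_k=\sum_{j=1}^m\min\{d_j,k\}.
\]
It is attained by a smooth rule with empty state matrix and continuous
eigenvector recovery.
\end{theo}

\begin{proof}
Composing a differentiable rule with the map of Lemma~\ref{lem:completion} gives
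a Jordan model, so the lower bound is Corollary~\ref{cor:size}. For the upper
bound, let $Y$ select the $s_k$ coordinates $(j,i)$ with $i<\min\{d_j,k\}$.
Suppose that $w\in W_P$ and $Yw=0$. By \eqref{eq:shift},
$w_{j,i}=(T_P^iw)_{j,0}$ for $i<d_j$. If $d_j>k$, these numbers vanish for
$i<k$, and hence for all $i$, by the Cayley--Hamilton theorem on $W_P$. Thus
$w=0$, and Lemma~\ref{lem:compress} applies.
\end{proof}

The hypothesis $k\geq2$ is needed, since for $k=1$ the pencil $\la-\tr T_P$ is a
smooth rule of size $1$. Differentiability is needed too, at least for $k=2$.

\begin{example}\label{ex:lip}
For $P\in\cX_2$, write the restriction of $T_P$ to $W_P$, in an orthonormal
basis, as $\tau I_2+H$ with $\tr H=0$. Define
\[
L_P(\la)=(\la-\tau)I_2-\begin{bmatrix}0&\|H\|_F\\-\det H/\|H\|_F&0\end{bmatrix},
\]
where the last matrix is zero if $H=0$. That matrix does not depend on the
basis, and it is similar to $H$. As a function of $H$, it is smooth away from
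$0$ and positively homogeneous of degree one. Hence $P\mapsto L_P$ is a locally
Lipschitz linearization rule of size $2$. In contrast, if all $d_j\geq2$, every
differentiable rule has size at least $2m$.
\end{example}

\begin{rem}\label{rem:bfr}
Theorem~\ref{th:zeros} covers the rational matrices associated with block full
rank pencils with one block column \cite[Corollary 5.9]{local}. Fix a pencil
$K_1$ of full row normal rank and a dual rational basis $N_1$ with $m$ rows and
full row rank in $\Sigma\cup\Gamma$. Consider the matrices $MN_1^T$, where $M$
is an arbitrary pencil with $m$ rows. Let $d_j-1$ be the right minimal indices
of $K_1$. The Kronecker form and \cite[Lemma 5.3]{local} give $N_1^T=Z\Lambda R$,
with $Z$ constant of full column rank and $R$ defined and invertible in
$\Sigma\cup\Gamma$. The matrices $MN_1^T$ are therefore exactly the matrices
$PR$ with $P\in\cP_d$. The fixed factor $R$ does not change the linearizations
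in $\Sigma$.
\end{rem}

\section{Smallest linearizations in sets containing poles}\label{sec:poles}

We now allow poles in $\Sigma$, so the state matrix can no longer be empty. Let
$\cR_{k,\ell}$ be the set of regular $m\times m$ rational matrices with no zeros
or poles on $\Gamma$, and with exactly $k$ zeros and $\ell$ poles in $\Sigma$. A
point may be both a zero and a pole. A \emph{smooth family} is a map from an
open subset of a Euclidean space to $\cR_{k,\ell}$ that is smooth with respect
to the supremum norm on $\Gamma$. A map defined on $\cR_{k,\ell}$ is called
differentiable, or smooth, if its composition with every smooth family is.

\begin{lem}\label{lem:den}
There is a smooth map $G\mapsto D_G$ from $\cR_{k,\ell}$ to monic polynomial
matrices of degree $\ell$ such that $D_GG$ has no poles in $\Sigma$, and
$\det D_G$ has exactly $\ell$ zeros in $\Sigma$ and none on $\Gamma$.
\end{lem}

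\begin{proof}
If $\ell=0$, take $D_G=I_m$. Otherwise, the sum of the principal parts of $G$ in
$\Sigma$ has a minimal realization $X(\la I_\ell-T)^{-1}Y$, unique up to
similarity. The pair $(X,T)$ is observable, and so admissible for
$d=(\ell,\ldots,\ell)$. By Lemma~\ref{lem:completion}, $D_G=P_{X,T}$ is well
defined and has the stated algebraic properties.

Along a smooth family, the matrices
$XT^iY=\frac1{2\pi\mathrm i}\oint_\Gamma\la^iG(\la)\,d\la$ are smooth. So are
the block Hankel matrices $H_p=[XT^{i+j+p}Y]_{i,j=0}^{\ell-1}$, $p=0,1$, and
$H_0$ has rank $\ell$. Near a given parameter, let a constant matrix $Z$ select
$\ell$ independent columns of $H_0$, and normalize the realization by
$[Y\ \cdots\ T^{\ell-1}Y]Z=I_\ell$. Then $X$ is the first block row of $H_0Z$,
and $T=(H_0Z)^\dagger H_1Z$. Both are smooth, and hence so is $D_G$.
\end{proof}

\begin{theo}\label{th:poles}
Let $k,\ell\geq0$ with $\max\{k,\ell\}\geq2$.
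\begin{itemize}
\item[\rm(a)] Every differentiable linearization rule on $\cR_{k,\ell}$ has size
$s\geq m\max\{k,\ell+1\}$. If $\ell\geq2$, the size $n$ of its state matrix
satisfies $n\geq m\ell$ and $s-n\geq m$.
\item[\rm(b)] There is a smooth linearization rule on $\cR_{k,\ell}$ with
$s=m\max\{k,\ell+1\}$ and $n=m\ell$.
\end{itemize}
\end{theo}

\begin{proof}
Part (a). Choose a disk $\Sigma'\subset\Sigma$ and a point $\zeta\in\Sigma$
outside its closure. We use the map of Lemma~\ref{lem:completion} for $\Sigma$,
restricted to pairs with spectrum in $\Sigma'$.

If $k\geq2$, take $d=(k,\ldots,k)$ and pairs with $T$ of size $k$. The matrices
\[
G=\diag((\la-\zeta)^{-\ell},I_{m-1})\,P_{X,T}
\]
form a smooth family in $\cR_{k,\ell}$, and the pencils $L_G$ form a Jordan
model for $\Sigma'$. By Corollary~\ref{cor:size}, $s\geq mk$.

If $\ell\geq2$, take $d=(\ell,\ldots,\ell)$, pairs with $T$ of size $\ell$, and
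\[
G=\diag((\la-\zeta)^{k},I_{m-1})\,P_{X,T}^{-1}.
\]
Now the state matrices $A_G$ form a Jordan model for $\Sigma'$, so
$n\geq m\ell$. For this $d$ we have $\Omega_z=(\PP^{m-1})^\ell$. By
\eqref{eq:rigid}, some $x_j$ has a nonzero coefficient in the class $y_1$ of
this model, and therefore $y_1^{m-1}\neq0$. By minimality, the block $C(z_1)$ in
\eqref{eq:psm} is injective on $\ker A_G(z_1)$. It embeds this line bundle in
the trivial bundle of rank $s-n$, and (F1) gives $s-n\geq m$. Thus
$s\geq m(\ell+1)$. The two cases together prove (a).

Part (b). Define
\[
\mathcal D=(D_{G^T})^T,\qquad \mathcal N=D_{(G\mathcal D)^{-1}},\qquad
R=\mathcal N(G\mathcal D)^{-1}.
\]
The matrix $G\mathcal D$ has no poles in $\Sigma$, and its determinant has
$(k-\ell)+\ell=k$ zeros there. So $(G\mathcal D)^{-1}\in\cR_{0,k}$, and
$\mathcal N$ is well defined, smooth and of degree $k$. Likewise, $R$ has no
poles in $\Sigma$, and $\det R$ has $k-k=0$ zeros there. Hence $G$ is equivalent
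in $\Sigma$ to $RG=\mathcal N\mathcal D^{-1}$.

For $z\in\Sigma$, the matrices $\mathcal N(z)$ and $\mathcal D(z)$ have no common
null vector $v\neq0$. Otherwise we could cancel the common right factor
$I+(\la-z-1)\Pi_{\C v}$, and $G$ would have fewer than $\ell$ poles in $\Sigma$.

It remains to build a pencil of the type in \cite{subai}. Let
$q=\max\{k-\ell,1\}$. Division gives $\mathcal N=Q\mathcal D+H\Lambda$, with
$\deg Q\leq q$ and $H$ constant. Here $\Lambda$, $S$ and $J$ refer to
$d=(\ell,\ldots,\ell)$ and are empty if $\ell=0$. Write
$\mathcal D=\la^\ell I-F\Lambda$ and put $A(\la)=\la I-S-JF$, so that
$A\Lambda=J\mathcal D$. Let $C_Q$ and $E$ refer to $d=(q,\ldots,q)$, let
$E'=[I_m\ \ 0]^T\in\C^{mq\times m}$, and define
\[
L_G(\la)=\begin{bmatrix}A(\la)&JE\\-E'H&C_Q(\la)\end{bmatrix}.
\]
This pencil is smooth in $G$ and has the required sizes. Its transfer function
is $C_Q+E'H\Lambda\mathcal D^{-1}E$. By \eqref{eq:comp}, this is unimodularly
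equivalent to $\diag(\mathcal N\mathcal D^{-1},I)$.

Finally, let $z\in\Sigma$. The matrix $[A(z)\ \ JE]$ has full row rank because
$(S,J)$ is controllable. If $A(z)x=0$ and $Hx=0$, then $x=\Lambda(z)v$ with
$\mathcal D(z)v=0$, and $\mathcal N(z)v=Hx=0$. So $v=0$, and $L_G$ is minimal in
$\Sigma$.
\end{proof}

\section{Linearization rules with several branches}\label{sec:branches}

We return to $\cX_k$. An algorithm can avoid the bound of
Theorem~\ref{th:zeros} by using different rules on different inputs. The next
result gives the exact gain. We write $x_+=\max\{x,0\}$.

\begin{theo}\label{th:branches}
Let $1\leq k\leq\nu$ and $b\geq1$. Define
\begin{equation}\label{eq:delta}
\delta=\min\Big\{\sum_{i=1}^N(b-k_i)_+(m_i-k_i)\ :\ k_i\in\Z,\
0\leq k_i\leq m_i,\ \sum_{i=1}^Nk_i=k\Big\}.
\end{equation}
The smallest $s$ such that $\cX_k$ is a union of $b$ open sets, each having a
continuous linearization rule of size $s$ with continuous eigenvector recovery,
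is
\[
s_k(b)=\nu-\lceil\delta/b\rceil .
\]
This size is attained with smooth rules.
\end{theo}

For $b=1$ the formula gives $s_k(1)=s_k$. The construction rescales $W_P$ until
it is almost invariant under the nilpotent matrix $S$. We first treat the
subspaces that are exactly invariant.

\begin{lem}\label{lem:sketch}
Let $s=\nu-\lceil\delta/b\rceil$. There are $Y_1,\ldots,Y_b\in\C^{s\times\nu}$
such that, on every $S$-invariant subspace of dimension $k$, at least one $Y_r$
is injective.
\end{lem}

\begin{proof}
The type of an $S$-invariant subspace $W$ is the list $\kappa$ with entries
$\kappa_i=\dim S^{i-1}W/S^iW$. Given $S^iW$, the quotient $S^{i-1}W/S^iW$ is a
subspace of
\[
\{x\in\im S^{i-1}:Sx\in S^iW\}/S^iW,
\]
and this space has dimension $\dim(\ker S\cap\im S^{i-1})=m_i$. By descending
induction on $i$, the subspaces of type $\kappa$ form a variety of dimension at
most $\sum_i\kappa_i(m_i-\kappa_i)$.

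Suppose that $(Y_1,\ldots,Y_b)$ fails. Then some invariant subspace of dimension
$k$ contains nonzero vectors $w_r\in\ker Y_r$, $r=1,\ldots,b$. They generate an
invariant subspace $W$ whose type satisfies $\kappa_i\leq\min\{b,m_i\}$ and
$k':=\sum_i\kappa_i\leq k$. For each such type, the tuples
$(W,[w_1],\ldots,[w_b],Y_1,\ldots,Y_b)$ with $w_r\in W\cap\ker Y_r$ form a
variety of dimension at most
\[
\sum_i\kappa_i(m_i-\kappa_i)+b(k'-1)+bs(\nu-1)
=bs\nu+b(\nu-s-1)-\sum_i(b-\kappa_i)(m_i-\kappa_i).
\]
The last sum is at least $\delta$, because the terms in \eqref{eq:delta} are
nonincreasing in $k_i$ and we can increase the $\kappa_i$ until their sum is
$k$. Also $b(\nu-s-1)<\delta$. So the failing tuples $(Y_1,\ldots,Y_b)$ lie in
finitely many varieties of dimension less than $bs\nu$, and a generic tuple does
not fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:branches}]
\emph{Upper bound.} Take $Y_1,\ldots,Y_b$ from Lemma~\ref{lem:sketch}. The
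$k$-dimensional subspaces on which no $Y_r$ is injective form a compact set that
contains no $S$-invariant subspace. Hence there is $\varepsilon\in(0,1]$ such
that no member of this set is invariant under a matrix $S'$ with
$\|S'-S\|_2<\varepsilon$.

For $P\in\cX_k$, put
\[
\Psi=(T_P-S)\Pi_P,\qquad t=\frac{\varepsilon}{1+\|\Psi\|_F^2},\qquad
\Delta_P=\diag\big(t^{\,i+1-d_j}\big)_{(j,i)} .
\]
The subspace $W_P$ is invariant under $S+\Psi$. By \eqref{eq:shift}, only the
rows $(j,d_j-1)$ of $\Psi$ can be nonzero, so $\Delta_P\Psi=\Psi$. Therefore
$\Delta_PW_P$ is invariant under
\[
t\Delta_P(S+\Psi)\Delta_P^{-1}=S+t\Psi\Delta_P^{-1}.
\]
Since $\|\Delta_P^{-1}\|_2\leq1$, this matrix is at distance less than
$\varepsilon$ from $S$. Thus the $b$ open sets
$\{P:Y_r\Delta_P\text{ is injective on }W_P\}$ cover $\cX_k$, and
Lemma~\ref{lem:compress} applies to each of them.

\emph{Lower bound.} Suppose that there is a cover with rules of size
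$s<\nu-\lceil\delta/b\rceil$. Then $s\geq k$. Let $k_1,\ldots,k_N$ attain the
minimum in \eqref{eq:delta}, and put $e=s-k+1$. We have
\begin{equation}\label{eq:be}
be\leq b(\nu-k)-\delta=\sum_i\min\{b,k_i\}(m_i-k_i).
\end{equation}
Lemma~\ref{lem:prod}, with $Z_i=\{z_i\}$ and $\dim V_{z_i}=k_i$, gives a
continuous map from $\mathcal G=\prod_i\Gr(k_i,m_i)$ to $\cX_k$. On the preimage
of each set of the cover, eigenvector recovery identifies the bundle
$\ker L_P(z_i)$ with $\ker P(z_i)$. The latter is isomorphic to the tautological
subbundle $\mathcal E_i$ of the $i$th factor. So $\bigoplus_i\mathcal E_i$
embeds there in the trivial bundle of rank $s$.

Let $\sigma\in H^{2e}(\mathcal G)$ be the component of
$c(\bigoplus_i\mathcal E_i)^{-1}=\prod_ic(\mathcal Q_i)$, where the
$\mathcal Q_i$ are the quotient bundles. By (F1) and (F2), $\sigma^b=0$. On the
other hand,
\begin{equation}\label{eq:power}
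\sigma^b=\sum_{(a_{ri})}\ \prod_{i=1}^N\prod_{r=1}^bc_{a_{ri}}(\mathcal Q_i),
\end{equation}
where the sum runs over the arrays of nonnegative integers with
$\sum_ia_{ri}=e$ for each $r$. By (F3) and the K\"unneth formula, each term is a
nonnegative combination of the basis formed by products of Schubert classes. A
contradiction follows once we find one nonzero term.

By \eqref{eq:be}, there are integers $0\leq n_i\leq\min\{b,k_i\}(m_i-k_i)$ with
sum $be$. Form a list with $n_1$ copies of $1$, then $n_2$ copies of $2$, and so
on. Let $a_{ri}$ be the number of copies of $i$ in positions congruent to $r$
modulo $b$. Then
\[
\sum_ia_{ri}=e,\qquad a_{ri}\leq\lceil n_i/b\rceil\leq m_i-k_i,\qquad
\sum_ra_{ri}=n_i\leq k_i(m_i-k_i).
\]
Fill the $k_i\times(m_i-k_i)$ rectangle row by row, adding $a_{ri}$ boxes at
step $r$. The boxes fit, and no step adds two boxes to the same column. By (F3),
$\prod_rc_{a_{ri}}(\mathcal Q_i)\neq0$ for each $i$. So this term of
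\eqref{eq:power} is nonzero.
\end{proof}

\begin{cor}\label{cor:equal}
Let $d=(N,\ldots,N)$ and $1\leq k<mN$. Write $k=qN+\rho$ with $0\leq\rho<N$, and
put $\omega=km-\rho(q+1)^2-(N-\rho)q^2$. Then $s_k(b)=mN$ for $b\leq q$, and
\[
s_k(b)=k+\lfloor\omega/b\rfloor<mN\qquad\text{for }b>q .
\]
\end{cor}

\begin{proof}
The function $(b-x)_+(m-x)$ is convex on $[0,m]$. So the minimum in
\eqref{eq:delta} is attained when $\rho$ of the $k_i$ equal $q+1$ and the others
equal $q$. This gives $\delta=0$ for $b\leq q$. For $b>q$ it gives
$\delta=b(mN-k)-\omega\geq(N-\rho)(b-q)(m-q)>0$.
\end{proof}

\section{Application to NLEIGS pencils}\label{sec:nleigs}

We use the notation of \cite[Section 6]{local}. Fix nodes $\sigma_j$, nonzero
poles $\xi_j\in\C\cup\{\infty\}$ and nonzero scalings $\beta_j$. Assume that the
poles lie outside $\Sigma\cup\Gamma$ and differ from all the nodes, and let
\[
q_i(\la)=\prod_{j=1}^i\Big(1-\frac{\la}{\xi_j}\Big),\qquad
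b_i(\la)=\frac1{\beta_0\,q_i(\la)}\prod_{j=1}^i\frac{\la-\sigma_{j-1}}{\beta_j}.
\]
The functions $b_i$ are linearly independent, since $b_j/b_i$ vanishes at
$\sigma_i$ for $j>i$. Hence $q_ib_0,\ldots,q_ib_i$ form a basis of the
polynomials of degree at most $i$. In what follows the coefficient matrices are
free, subject only to having exactly $k$ eigenvalues in $\Sigma$ and none on
$\Gamma$.

\subsection{The basic problem}

Here $Q_N=\sum_{i=0}^Nb_iD_i$ with $D_i\in\C^{m\times m}$, and the NLEIGS pencil
has size $mN$. The map $(D_0,\ldots,D_N)\mapsto q_NQ_N$ is a linear bijection
onto $\cP_d$ with $d=(N,\ldots,N)$, and $q_N$ has no zeros in
$\Sigma\cup\Gamma$. Theorem~\ref{th:zeros} and Corollary~\ref{cor:equal} give
the following result.

\begin{cor}
Let $2\leq k\leq mN$. The smallest size of a differentiable linearization rule
for the basic problem is $m\min\{k,N\}$. So the NLEIGS pencil has the smallest
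size if and only if $k\geq N$. If $k<mN$, it has the smallest size among the
constructions with $b$ branches of Theorem~\ref{th:branches} if and only if
$k\geq bN$.
\end{cor}

\begin{example}
Let $m=100$, $N=10$ and $k=20$. Each problem has a local linearization of size
$20$, but every differentiable rule has size at least $1000$. Here
$\omega=1960$. With continuous eigenvector recovery, two branches still require
size $1000$, three allow $673$, and ten allow $216$. The smallest number of
branches that allows size $20$ is $1961$.
\end{example}

\subsection{The low rank problem}

Here
\[
\widetilde Q_N=\sum_{i=0}^pb_i\widetilde D_i+\sum_{i=p+1}^Nb_i\widetilde L_i\widetilde U^T .
\]
We assume that $1\leq p\leq N-2$ and that $\widetilde U\in\C^{m\times r}$ is
fixed, of rank $r$ with $1\leq r<m$. Choose an invertible $Z$ with
$\widetilde U^TZ=[I_r\ \ 0]$. Then
$\widetilde Q_NZ\diag(q_NI_r,q_pI_{m-r})$ runs linearly and bijectively over
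$\cP_d$, where $d$ has $r$ entries equal to $N$ and $m-r$ equal to $p$. For
$2\leq k\leq\nu$, the smallest size of a differentiable rule is therefore
\[
r\min\{k,N\}+(m-r)\min\{k,p\}.
\]
The low rank NLEIGS pencil has size $m(p+1)+r(N-1-p)$. For $k\geq N$, it exceeds
the minimum by exactly $m-r$.

\section{Conclusions and future work}\label{sec:con}

Local linearizations are defined without any continuous link between
eigenvectors. We have shown that differentiable dependence on the data creates
such a link, and we have used it to find the smallest differentiable rules on
$\cX_k$ for $k\geq2$ and on $\cR_{k,\ell}$ for $\max\{k,\ell\}\geq2$. For
$\cX_k$ with continuous eigenvector recovery, we have also found the exact
relation between size and number of branches.

Several questions remain open. We do not know whether Example~\ref{ex:lip}
extends to $k\geq3$, that is, whether continuous rules of size $k$ exist when no
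eigenvector recovery is required. Remark~\ref{rem:bfr} does not cover general
block full rank pencils with two block rows and two block columns. Finally,
singular, real and structured rational matrices have not been considered, and
neither has the conditioning of the optimal pencils.

\appendix
\section{Proof of Lemma \ref{lem:completion}}\label{app}

Write $O=O(X,T)$, and let $X_d$ be the $m\times k$ matrix with rows
$e_j^TXT^{d_j}$. Then $OT=SO+JX_d$. With $F_0=X_dO^\dagger$ and $A_0=S+JF_0$, we
get $A_0O=OT$. We move the remaining eigenvalues of $A_0$ out of
$\Sigma\cup\Gamma$ by Bass's method \cite{bass}.

Let the columns of $Q$ be an orthonormal basis of $(\im O)^\perp$, and put
$A_1=Q^*A_0Q$ and $J_1=Q^*J$. These matrices are empty if $k=\nu$. The pair
$(A_1,J_1)$ is controllable, being the quotient of the controllable pair
$(A_0,J)$ by an invariant subspace. Let
\[
\beta=1+\|A_0\|_F^2+\max_{z\in\Gamma}|z| .
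\]
The spectrum of $A_1+\beta I$ lies in the open right half-plane. Hence the
equation
\[
(A_1+\beta I)Z+Z(A_1+\beta I)^*=2J_1J_1^*
\]
has a unique solution $Z$, which is positive definite. The matrix
$A_2=A_1-J_1J_1^*Z^{-1}$ satisfies $(A_2+\beta I)Z+Z(A_2+\beta I)^*=0$. So its
eigenvalues have real part $-\beta$ and lie outside $\Sigma\cup\Gamma$.

Define $F=F_0-J_1^*Z^{-1}Q^*$, and define $P=P_{X,T}$ by (a). The matrix $F$
does not depend on the choice of $Q$. Since $Q$ can be chosen smoothly near each
pair, $F$ is smooth. A similarity of $(X,T)$ changes neither $F_0$ nor $\im O$,
and so it does not change $F$.

We have $FO=X_d$. This says that $\sum_iP_iXT^i=0$, where $P=\sum_iP_i\la^i$.
That sum is the remainder of $P(\la)X$ on right division by $\la I-T$, which
proves (b). In the basis formed by the columns of $O$ and $Q$, the matrix $S+JF$
is block triangular with diagonal blocks $T$ and $A_2$. Moreover, $\la I-S-JF$
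equals $C_P$ up to a permutation of rows. Hence $P\in\cX_k$, and (c) follows
from \eqref{eq:comp}. \qed

\end{document}
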